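# MAXIMUM LIKELIHOOD ESTIMATION OF A UNIMODAL DENSITY IN FOUR OR MORE DIMENSIONS: THE SHAPE OF THE PEAK

Claude

*Autonomous unpublished manuscript*

We study the MLE of a density on $\mathbb R^d$, $d\ge4$, among densities with convex level sets and a modal set of volume at least $\varepsilon_n$. The true density is assumed to have convex level sets, to be locally Lipschitz, to satisfy a mild tail condition and to have a nondegenerate quadratic maximum. If $\varepsilon_n\to0$ at a suitable polynomial rate, then on the scale $n^{-1/(2d+1)}$ about the mode the error of the MLE, multiplied by $n^{2/(2d+1)}$, has a nonrandom limit. This limit is explicit up to one constant depending on $d$, and is the same whether or not the mode is known. Consequently no choice of $\varepsilon_n$ gives a uniform error of smaller order than $n^{-2/(2d+1)}$. We also find the asymptotic bias of a class of integral functionals of the MLE, including its entropy.

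**1. Introduction.** On the line, the maximum likelihood estimate (MLE) of a unimodal density with known mode goes back to Grenander [5], and its asymptotic distribution to Prakasa Rao [10]. The estimate has a spurious peak, whose height remains random in the limit (Woodroofe and Sun [18]). Wegman [15], [16] restrained the peak by requiring a modal interval of length at least $\varepsilon$. He proved that, away from this interval, knowledge of the mode makes no asymptotic difference; see also Bickel and Fan [2].

In several dimensions, Sager [11] and Polonik [9] treated level sets belonging to a σ-lattice, and Hartigan [7] estimated a single convex level set. Convex sets do not form a σ-lattice, so the level sets of the MLE considered here cannot be optimized one at a time. For related MLEs in high dimensions, Kur, Dagan and Rakhlin [8] and Han [6] found the order of the global risk, up to logarithms. We know of no earlier local limit theorem for the present estimate.

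We determine its peak when $d\ge4$. Let $f$ satisfy (2.1) below and have a nondegenerate quadratic maximum at $M$. Let the prescribed modal volume be at least a negative power of $n$ and equal to $(\varepsilon+o(1))n^{-d/(2d+1)}$, where $\varepsilon\ge0$. Theorem 5.1 shows that at distances of order $n^{-1/(2d+1)}$ from $M$, outside the limiting modal set,

$$\hat f_n(x)-f(x)\sim \mathrm{const}_d\; f(M)^{(d-1)/(d+1)}\,\bigl(nV(x-M)\bigr)^{-2/(d+1)}$$

in probability. Here $V(x-M)$ is the volume of the Hessian ellipsoid centered at $M$ and passing through $x$. On the modal set the limiting profile is replaced by its average, as in Wegman's construction ([16], Theorem 3.1). The known-mode estimate has the same limit. Thus Wegman's conclusion about knowledge of the mode holds here even within the peak. His remedy for peaking, however, cannot give the uniform accuracy of a kernel estimate (Corollary 5.1).

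**2. The estimates.** Throughout,

$$d\ge4,\qquad k=d-1,\qquad \alpha=k/(d+1)\ge 3/5,\qquad a_n=n^{\alpha-1}=n^{-2/(d+1)}.$$

Let $\mathscr K$ be the compact convex subsets of $\mathbb R^d$, with the Hausdorff distance $d_H$ and with the empty set as an isolated point. A *body* is a member of $\mathscr K$ with interior points. We write $|C|$ for volume, $B$ for the closed unit ball, and $A$ for constants which may change from line to line.

Two elementary facts about $\mathscr K$ will be used. First, $C+hB\subset C'+hB$ implies $C\subset C'$. Second, convex sets which converge locally in measure to a body converge to it in $d_H$.

DEFINITION. A density $g$ is *unimodal* if $[g\ge t]\in\mathscr K$ for every $t>0$. Its *modal set* is the set on which it attains its maximum.

Let $X_1,\dots,X_n$ be a sample from a law $P$ with density $f$, let $P_n$ be the empirical measure, and put $\nu_n=P_n-P$. We always assume that

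$$f\text{ is unimodal and locally Lipschitz, and }\textstyle\int f^{1-\delta}<\infty\text{ for some }\delta\in(0,1).\tag{2.1}$$

Normal and multivariate $t$ densities qualify. Let $M$ be a mode, $p=f(M)$ and $K_t=[f\ge t]$. By (2.1),

$$t|K_t|+P(K_t^c)=\int\min(f,t)\le At^\delta .$$

The estimate $\hat f_n$ maximizes the likelihood among unimodal densities whose modal set has volume at least $\varepsilon_n>0$. The estimate $f_n^*$ does so under the further condition that the modal set contain $M$. The volume restriction is needed in both cases, since otherwise the likelihood is unbounded. Except in Corollary 5.1 we assume that, for some constant $A_0$,

$$n^{-A_0}\le\varepsilon_n\le a_n.\tag{2.2}$$

The number $\varepsilon_n$ may depend on the sample. Every argument below applies to both estimates and to any choice of maximizer. We write it for $\hat f_n$, with $\hat C_t=[\hat f_n\ge t]$.

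Put $\Lambda_t(C)=P_n(C)-t|C|$ and $D_t(C)=\int_{C\triangle K_t}|f-t|$. Then

$$\Lambda_t(C)-\Lambda_t(K_t)=\nu_n(C)-\nu_n(K_t)-D_t(C).\tag{2.3}$$

For a function $g$ with level sets $C_t=[g\ge t]$, Fubini's theorem gives

$$\int\log(g/f)\,dP_n-\int g+1=\int_0^\infty[\Lambda_t(C_t)-\Lambda_t(K_t)]\,\frac{dt}t.\tag{2.4}$$

Among the multiples of a density, the density itself maximizes the left side. Hence $(\hat C_t)$ maximizes the right side over *admissible* families. These are the decreasing families in $\mathscr K$, with $\int|C_t|\,dt<\infty$, whose nonempty members have volume at least $\varepsilon_n$ (and contain $M$, in the case of $f_n^*$).

A maximizer exists with probability one if $n>d$. To see this, round the values of an admissible $g$ down to the nearest of $0,g(X_1),\dots,g(X_n)$. This preserves admissibility and the values at the observations, and it lowers $\int g$ unless it changes nothing. So we need consider only step functions whose positive values are taken at observations. Along a maximizing sequence of such densities these values are at most $1/\varepsilon_n$, and therefore also bounded away from zero. The supports are then convex sets of bounded volume containing the sample, so they are uniformly bounded. Blaschke's selection theorem gives a maximizer.

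The same argument shows that every maximizer is a step function. Varying its values one at a time gives $P_n(\hat C_t)=\int_{\hat C_t}\hat f_n$, that is,

$$\Lambda_t(\hat C_t)=\int(\hat f_n-t)_+.\tag{2.5}$$

**3. The empirical measure of convex sets.** Let $\eta_\mu$ be a Poisson process with mean measure $\mu$, minus $\mu$. We collect four facts. The first three hold with or without absolute values inside the suprema.

(i) The expected supremum of $\eta_\mu$ over a class of sets, or of uniformly bounded functions, is increasing and subadditive in $\mu$. This follows from superposition and Jensen's inequality.

(ii) For a class of subsets of $R$, $\mathbb E\sup n\nu_n$ and $\mathbb E\sup\eta_{nP}$ differ by at most $n^{1/2}P(R)$. This follows on replacing $n$ by a Poisson sample size.

(iii) For such a class, $\sup n\nu_n$ differs from its mean by more than $A((nP(R)x)^{1/2}+x)$ with probability at most $Ae^{-x}$ (Talagrand [14]).

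(iv) If $\mu$ is at most $\lambda$ times Lebesgue measure on $K\in\mathscr K$, then $\mathbb E\sup_{\mathscr K}|\eta_\mu|\le A(\lambda|K|)^\alpha$, with $A$ depending only on $d$.

For (iv), recall that $\mathbb E\sup_{\mathscr K}|\nu_n|\le Aa_n$ for the uniform law on a ball when $d\ge4$ ([8], Corollary 1; see also [6], Theorem 2.3). Conditioning on the number of points gives (iv) for a homogeneous process on a ball. Affine invariance, John's ellipsoid and (i) give the general case.

LEMMA 3.1. *With probability tending to one, for all $C\in\mathscr K$ and $s>0$,*

$$n|\nu_n(C)|\le A\bigl((n|C|)^\alpha+\log^3n\bigr),\qquad n\Lambda_{p+s}(C)\le A\bigl(s^{-k/2}+\log^3n\bigr).$$

PROOF. For $t=n^{-2/\delta}$ we have $P(K_t^c)\le An^{-2}$. Also $K_t\subset n^AB$, since $K_t$ contains a fixed ball and has volume at most $1/t$. So we may suppose that $C$ is a nonempty subset of $n^AB$.

Choose $h=n^{-A'}$ so that $|C+hB|\le|C|+1/n$ for all such $C$. Enclose $C+hB$ in a simplex of volume at most $A|C+hB|$, and move its vertices by at most $h$ onto a fixed grid. The new simplex still contains $C$, and its volume is at most $2^d$ times the old one. Only polynomially many simplices arise. Apply (ii)–(iv) to each of them with $x=A\log n$. Since $(v\log n)^{1/2}\le v^\alpha+\log^3n$, the first inequality follows.

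The second follows because $\Lambda_{p+s}(C)\le\nu_n(C)-s|C|$ and $\alpha/(1-\alpha)=k/2$. ∎

Since $k>2$ and $\hat C_t$ is empty for $t>n^{A_0}$, we have on the same event

$$\int_{p+s}^\infty\Lambda_t(\hat C_t)_+\,\frac{dt}t\le An^{-1}\bigl(s^{1-k/2}+\log^4n\bigr).\tag{3.1}$$

We also need a sharp local form of (iv). The *affine surface area* of a body is

$$\Omega(K)=\int_{\partial K}\kappa^{1/(d+1)},$$

where the Gauss curvature $\kappa$ exists almost everywhere by Alexandrov's theorem. For other members of $\mathscr K$ put $\Omega=0$. The graph of a convex function $u$ contributes $\int(\det u'')^{1/(d+1)}$. The functional $\Omega$ is upper semicontinuous and homogeneous of degree $d\alpha$. It satisfies the affine isoperimetric inequality

$$\Omega(K)\le d|B|^{1-\alpha}|K|^\alpha,\tag{3.2}$$

with equality for balls ([12], Section 10.5).

Affine surface area is known to govern random polytopes (Schütt [13]) and longest convex chains in the plane (Ambrus and Bárány [1]). The next lemma is of the same kind. Its proof uses the cell problems of stochastic homogenization (Dal Maso and Modica [3]). Let $\eta$ have constant intensity $\lambda$, and put

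$$\Gamma_\lambda(K,h)=\mathbb E\sup\{\eta(C):C\in\mathscr K,\ d_H(C,K)\le h\}.$$

LEMMA 3.2. *There is a constant $c=c_d\in(0,\infty)$ such that, for every $K\in\mathscr K$ and whenever $h_\lambda\lambda^{2/(d+1)}\to\infty$,*

$$\lim_{h\downarrow0}\limsup_{\lambda\to\infty}\lambda^{-\alpha}\Gamma_\lambda(K,h)\le c\,\Omega(K)\le\liminf_{\lambda\to\infty}\lambda^{-\alpha}\Gamma_\lambda(K,h_\lambda).$$

PROOF. For a function $v$ on $U\subset\mathbb R^k$, let $G(v;U)$ be the $\eta$-measure gained over $U$ when the epigraph of a fixed reference function is replaced by that of $v$. Expected suprema of $G$ do not depend on the reference function. By (i) they increase with $U$.

*The constant.* Let $q$ be a quadratic with Hessian $H>0$, and let $U$ be bounded and open with null boundary. Put

$$m(U,q,\lambda)=\mathbb E\sup\{G(v;U):v\text{ convex on }\mathbb R^k,\ v=q\text{ off }U\}.$$

Convexity forces $|v-q|\le A\|H\|(\operatorname{diam}U)^2$ for these competitors.

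If $v_1,v_2$ compete on disjoint sets $U_1,U_2$, then $v_1+v_2-q$ is convex. Indeed, it is locally convex off the null set $\partial U_1\cup\partial U_2$, and on that set its Hessian measure is the sum of those of $v_1$ and $v_2$. So $m$ is superadditive in $U$, as well as increasing. It is also invariant under translations of $U$, because adding an affine function to all graphs preserves volume.

Hence for $H=I$, $\lambda=1$ and cubes $U$ of side $R\to\infty$, the ratio $m/R^k$ tends to its supremum, which we call $c$. It is positive, since the maximum of $0$ and a nondegenerate centered variable has positive mean. It is finite by (iv), since the graphs lie in a box of volume $AR^{d+1}$ and $(d+1)\alpha=k$.

For general $U$, fill $U$ with small cubes to get a lower bound. Do the same for its complement in a large cube to get an upper bound. After a linear change of variables,

$$m(U,q,\lambda)\sim c\,\lambda^\alpha(\det H)^{1/(d+1)}|U|\qquad(\lambda\to\infty).\tag{3.3}$$

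Since $m(rU,q,\lambda)=m(U,q,\lambda r^{d+1})$, (3.3) also holds for the sets $r_\lambda U$ if $\lambda r_\lambda^{d+1}\to\infty$.

*A packing.* Let $u$ be convex and Lipschitz on an open ball containing $\bar U$, and put $I_U=\int_U(\det u'')^{1/(d+1)}$. Fix $\theta\in(0,1/10)$. We claim that for some $\theta'>0$ and every small $r$ there are disjoint ellipsoids

$$E_j=\{x:|x-x_j|_j\le\rho_j\}\subset U,\qquad |z|_j^2=z^TH_jz,\qquad\theta'r\le\rho_j\le r,$$

with the $H_j$ in a finite set independent of $r$, which have three properties:

- $|u-q_j|\le\theta^2\rho_j^2$ on $E_j$, for a quadratic $q_j$ with Hessian $H_j$;
- $\sum(\det H_j)^{1/(d+1)}|E_j|$ is within $\theta$ of $I_U$;
- the $E_j$ cover $U\cap[\det u''>0]$ up to measure $\theta$.

To construct them, take a small $\zeta>0$ and a periodic packing of $\mathbb R^k$ by balls with radii in some interval $[\theta',1]$, of density greater than $1-\zeta$. By the theorems of Alexandrov and Egorov, all but measure $\zeta$ of $U\cap[\det u''>0]$ is a finite disjoint union of compact sets $F$ of the following kind. The second-order Taylor expansion of $u$ holds uniformly at the points of $F$, and there $u''$ lies between $(1\pm\zeta)H_F$ for some $H_F>0$.

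For each $F$, map the packing by $rH_F^{-1/2}$ and keep the ellipsoids which meet $F$. As $r\to0$, their total volume is at most $|F|+o(1)$, and they cover a part of $F$ of measure at least $(1-\zeta)|F|-o(1)$. The three properties follow when $\zeta$ is small.

Let $E_j'$ be the interior of $E_j$, shrunk about $x_j$ by the factor $(1-5\theta)^{1/2}$. Put $b_j=\theta(\rho_j^2-|x-x_j|_j^2)$.

*Lower bound for a graph.* The quadratic $q_j^-=q_j+b_j-2\theta^2\rho_j^2$ is below $u$ near $\partial E_j$ and strictly above $u$ on the closure of $E_j'$. Replace $u$ by $\max(u,q_j^-)$ on $E_j$, and then on $E'_j$ by any competitor for $m(E_j',q_j^-,\lambda)$. The resulting function is convex, equals $u$ off $\bigcup E_j$, and is within $Ar^2$ of $u$.

Choose $r=r_\lambda\to0$ with $Ar_\lambda^2\le h_\lambda$ and $\lambda r_\lambda^{d+1}\to\infty$. By (3.3), the expected supremum of $G(\cdot\,;U)$ over these functions is eventually at least $(1-A\theta)c\lambda^\alpha(I_U-\theta)$.

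*Upper bound for a graph.* Let $v$ range over the convex functions within $h$ of $u$. Adding a small multiple of $|x|^2$ to all graphs preserves volume and changes $I_U$ arbitrarily little. So we may suppose that $\det u''>0$ almost everywhere.

Fix $r$, and let $h\le\theta^2\min\rho_j^2$. The quadratic $q_j^+=q_j-b_j+3\theta^2\rho_j^2$ exceeds $v$ near $\partial E_j$ and is at most $v$ on $E_j'$. Thus $\max(v,q_j^+)$, extended by $q_j^+$, is a competitor on $E_j$ which equals $v$ on $E_j'$. Hence

$$\sum_j\mathbb E\sup_vG(v;E_j')\le\sum_jm(\operatorname{int}E_j,q_j^+,\lambda)\le(1+A\theta)c\lambda^\alpha(I_U+\theta)$$

for large $\lambda$.

The compact remainder $\bar U\setminus\bigcup E_j'$ has measure at most $A\theta$. Cover it by $N$ cubes $Z$ of a grid of small side $s$, with $Ns^k\le A\theta$. If $Z$ has center $z$, let $w_Z$ be the sum of $u(x)-u(z)$ over its vertices $x$. On $Z$, the function $u$ exceeds a supporting affine function at $z$ by at most $w_Z$.

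Now $w_Z$ is a sum of second differences along the main diagonals of $Z$. These diagonals lie on at most $As^{1-k}$ lines. On each line the second differences add up to at most $As$, because $u$ is convex and Lipschitz. So $\sum w_Z\le As^{2-k}$. By (iv), the remainder contributes at most $\lambda^\alpha$ times $A\sum(s^k(w_Z+2h))^\alpha$. By Hölder's inequality, the limit of the latter as $h\downarrow0$ is at most

$$AN^{1-\alpha}s^{2\alpha}=A(Ns^k)^{1-\alpha}\le A\theta^{1-\alpha}.$$

Letting $\theta\to0$ gives both bounds for a graph, with $I_U$ in place of $\Omega(K)$.

*Bodies.* If $K$ is not a body, the lemma follows from (iv). Otherwise $\partial K$ is locally a graph of the above kind, and the boundaries of nearby sets are uniformly close graphs over the same domains. For the upper bound, cover $\partial K$ by finitely many graphs whose affine areas add up to at most $\Omega(K)+\theta$, and use (i). For the lower bound, take graphs with disjoint closures whose affine areas add up to at least $\Omega(K)-\theta$, and modify each. The modified set is closed, connected and locally convex, hence convex. ∎

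**4. Asymptotic bias.** We first describe the estimate as a whole. Put

$$w(t)=c\,t^\alpha\,\Omega(K_t).$$

By (3.2), $w(t)\le At^{\delta\alpha}$. Also $w(t)=0$ for $t>p$.

THEOREM 4.1. *Let $d\ge4$ and assume (2.1) and (2.2). Then*

$$\int_0^\infty\Bigl|\,a_n^{-1}\Bigl(\int(\hat f_n-t)_+-\int(f-t)_+\Bigr)-w(t)\Bigr|\,\frac{dt}t\to0$$

*in probability, and the same is true of $f_n^*$.*

PROOF. Put $\hat Y_n(t)=\Lambda_t(\hat C_t)-\Lambda_t(K_t)$. By (2.5), the difference of the two inner integrals is $\hat Y_n(t)+\nu_n(K_t)$. Since $\mathbb E|\nu_n(K_t)|\le A(t^\delta/n)^{1/2}$,

$$\int_0^p|\nu_n(K_t)|\,\frac{dt}t=O_P(n^{-1/2})=o_P(a_n).\tag{4.1}$$

It is therefore enough to prove

$$\int_0^\infty\Bigl(\frac{\hat Y_n}{a_n}-w\Bigr)_+\frac{dt}t=o_P(1),\qquad\int_0^\infty\Bigl(\frac{\hat Y_n}{a_n}-w\Bigr)\frac{dt}t\ge-o_P(1).\tag{4.2}$$

For the first assertion, let $Y_n(t)=\sup_{\mathscr K}\Lambda_t-\Lambda_t(K_t)\ge\hat Y_n(t)$. Given $t\le p$, thin the sample by keeping $X_i$ with probability $\min(1,t/f(X_i))$. Let $\nu_n^t$ be the thinned empirical measure minus its mean, which has density $\min(f,t)$. Considering $C\setminus K_t$ and $K_t\setminus C$ separately gives

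$$\Lambda_t(C)-\Lambda_t(K_t)\le\nu_n^t(C)-\nu_n^t(K_t).$$

Now $\min(f,t)\le\sum_{j\ge0}2^{-j}t\,1_{K_{2^{-j-1}t}}$. So (i), (ii) and (iv) give

$$\mathbb EY_n(t)\le2\,\mathbb E\sup_{\mathscr K}|\nu_n^t|\le Aa_nt^{\delta\alpha}.$$

This disposes of small $t$, and (3.1) disposes of $t>p+1$. Taking $t=p$ and using (iii), we also see that $\sup_{\mathscr K}|\nu_n|\le Aa_n$ with probability tending to one. On this event $Y_n/a_n$ is bounded.

By bounded convergence, it remains to show that $(Y_n(t)/a_n-w(t))_+\to0$ in probability for almost every $t$. For $t>p$ this follows from Lemma 3.1. Let $t<p$ be such that $[f=t]$ is null, and fix $h>0$. Then $D_t$ is bounded away from zero on the sets with $d_H(C,K_t)>h$, so by (2.3) these sets may be ignored. For the others, $C\triangle K_t$ lies within $h$ of $\partial K_t$, where $f=t+O(h)$. The claim follows from (i)–(iii) and the upper bound of Lemma 3.2, on letting $h\downarrow0$.

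For the second assertion we construct an admissible family. Fix $0<t'<t''<p$ and put $b=a_n^{3/4}$. Since $f$ is locally Lipschitz, there is $h=b/A$ such that, for large $n$ and $t\in[t',t'']$,

$$d_H(C,K_t)\le h\quad\text{implies}\quad K_{t+b/3}\subset C\subset K_{t-b/3}.$$

Let $\psi_n(t)\ge0$ be the expected supremum of $\nu_n$ over these sets. Since $h/a_n\to\infty$, Lemma 3.2, (i) and (ii) give $\liminf\psi_n(t)/a_n\ge w(t)$.

Let $t_j$ be the points in $[t',t'']$ of a grid of spacing $b$. By averaging over its position, we can choose the grid so that

$$\sum_j b\,\psi_n(t_j)/t_j\ge\int_{t'}^{t''}\psi_n(t)\,\frac{dt}t .$$

For $|t-t_j|<b/2$, let $C_t$ be one fixed set maximizing $\nu_n$ within distance $h$ of $K_{t_j}$. For other $t$, let $C_t=K_t$ if $|K_t|\ge a_n$, and let $C_t$ be empty otherwise. This family is admissible for large $n$.

The modified levels contribute $O(b^2)=o(a_n)$ to $\int D_t(C_t)\,dt$, because there $C_t\triangle K_t\subset[\,|f-t|\le b\,]$. The emptied levels below $p$ lie in an interval shrinking to $p$, and also contribute $o(a_n)$. By (iii), $\int\nu_n(C_t)\,dt/t$ over the modified levels is within $O_P(n^{-1/2})$ of its mean. Thus (2.3), (4.1), Fatou's lemma and the optimality of $(\hat C_t)$ give

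$$a_n^{-1}\int_0^\infty\hat Y_n\,\frac{dt}t\ge\int_{t'}^{t''}w\,\frac{dt}t-o_P(1).$$

Let $t'\downarrow0$ and $t''\uparrow p$. ∎

COROLLARY 4.1. *Under the same assumptions, let $\Psi$ be continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, with $\Psi(0)=0$ and $|\Psi''(t)|\le A/t$. Then, in probability,*

$$a_n^{-1}\int\bigl(\Psi(\hat f_n)-\Psi(f)\bigr)\to\int_0^p\Psi''(t)\,w(t)\,dt,\qquad a_n^{-1}\int\log\frac{\hat f_n}f\,dP_n\to\int_0^pw(t)\,\frac{dt}t.$$

The second limit follows from (2.4) and (4.2). For the first, write

$$\Psi(z)=\Psi'(1)z+\int_0^\infty\Psi''(t)\bigl[(z-t)_+-z1_{t<1}\bigr]\,dt$$

and use $\int\hat f_n=\int f$. The choice $\Psi(z)=-z\log z$ gives the asymptotic bias of the entropy.

**5. Asymptotic form of the peak.** We now suppose in addition that

$$f(M+x)=p-Q(x)+o(|x|^2),\qquad Q\text{ a positive definite quadratic form.}\tag{5.1}$$

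Put $r_n=n^{-1/(2d+1)}$, and note that $r_n^d=o(a_n)$. Let $V(y)$ be the volume of the ellipsoid $[Q\le Q(y)]$. With $c$ as in Lemma 3.2, put $\beta=c\,d\,|B|^{1-\alpha}$ and

$$\varphi(y)=\alpha\beta\,p^\alpha\,V(y)^{-2/(d+1)}-Q(y).$$

For $\varepsilon>0$, let $\varphi_\varepsilon$ equal $\varphi$ outside the ellipsoid $[V\le\varepsilon]$. On that ellipsoid let it equal the average of $\varphi$ there. Put $\varphi_0=\varphi$, with $\varphi(0)=\infty$.

THEOREM 5.1. *Let $d\ge4$ and assume (2.1), (2.2) and (5.1). Suppose that $\varepsilon_n/r_n^d\to\varepsilon\in[0,\infty)$ in probability. Then*

$$r_n^{-2}\bigl(\hat f_n(M+r_ny)-f(M)\bigr)\to\varphi_\varepsilon(y)$$

*in probability, uniformly on compact sets disjoint from $[V=\varepsilon]$. In the variable $y$, the modal set of $\hat f_n$ converges in probability to $[V\le\varepsilon]$ in Hausdorff distance. Both statements also hold for $f_n^*$.*

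We make some reductions and establish two lemmas before proving this. The statement is affinely equivariant, so we take $M=0$ and $Q(y)=|y|^2$. With $\gamma=cp^\alpha$ and $\rho=|y|$, the profile becomes the strictly decreasing function

$$\varphi(\rho)=d\alpha\gamma\rho^{d\alpha-d}-\rho^2.$$

Define

$$C_{n,\tau}=r_n^{-1}\hat C_{p+r_n^2\tau},\qquad Z_n(C)=r_n^{-d-2}\nu_n(r_nC),\qquad F_n(s)=\int_{p-s}^pD_t(\hat C_t)\,dt.$$

Every subsequence has a further subsequence along which the following hold at almost every sample point.

(a) The inequalities of Lemma 3.1 hold for all large $n$.

(b) $F_n(p/2)\to0$.

(c) If $C_n\to C$ in $\mathscr K$, then $\limsup Z_n(C_n)\le\gamma\Omega(C)$. Each $C\in\mathscr K$ is the limit of a sequence with $Z_n(C_n)\to\gamma\Omega(C)$.

(d) $\varepsilon_n/r_n^d\to\varepsilon$.

Here (b) follows from (4.2), since $D_t(\hat C_t)\le|\hat Y_n(t)|+2\sup_{\mathscr K}|\nu_n|$. For (c), put $\lambda_n=nr_n^d$ and note that $nr_n^{d+2}=\lambda_n^\alpha$. The rescaled sample has intensity $\lambda_n(p+o(1))$, uniformly on bounded sets. By (iii) and the Borel–Cantelli lemma, on each ball of a countable base of $\mathscr K$ the supremum of $Z_n$ differs from its mean by $o(1)$, almost surely. The means are controlled by (i), (ii) and Lemma 3.2, and (c) follows by shrinking the balls to $C$.

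We fix such a subsequence and sample point. The rest of the proof is deterministic.

Uniformly for $C$ in a bounded region,

$$r_n^{-d-2}\Lambda_{p+r_n^2\tau}(r_nC)=Z_n(C)-\int_C(|y|^2+\tau)\,dy+o(1).\tag{5.2}$$

This leads us to the functional

$$J_\tau(C)=\gamma\Omega(C)-\int_C(|y|^2+\tau)\,dy.$$

Among bodies of a given volume, the centered ball maximizes $\Omega$, by (3.2), and is the only minimizer of $\int_C|y|^2$. Moreover, $J_\tau(\rho B)=\int_{\rho B}(\varphi-\tau)$. Hence, among sets which are empty or have volume at least $\varepsilon$, the unique maximizer of $J_\tau$ is

$$B_\tau=[\varphi_\varepsilon\ge\tau],$$

except that there is a tie when $\tau=\max\varphi_\varepsilon$. Since $d>3$, $\varphi$ is locally square integrable. Therefore $\int_{\tau_1}^\infty J_\tau(B_\tau)\,d\tau<\infty$ for every $\tau_1$.

The difficulty is that $C_{n,\tau}$ need not maximize (5.2). It must lie inside all the lower level sets, and these carry far more of the likelihood than the peak does. We show that they do not obstruct it by two applications of the hole-filling idea of Widman [17]. The first locates the level sets on the scale $r_n$.

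LEMMA 5.1. *Let $0<\theta<1$. For every sufficiently large $\sigma$, and then for all sufficiently large $n$,*

$$(1-\theta)\sigma^{1/2}B\subset C_{n,-\sigma}\subset(1+\theta)\sigma^{1/2}B.$$

PROOF. Rescale by $s^{1/2}$ and use (5.1) with the second elementary fact of Section 2. We find that, if $s$ and $s^{-1-d/2}D_{p-s}(C)$ are small enough in terms of $\theta$, then

$$(1-\theta)s^{1/2}B\subset C\subset(1+\theta)s^{1/2}B.\tag{5.3}$$

For small $s$, this also gives $f\le p-s+3\theta s$ off $C$.

Suppose that

$$F_n(s)\le e\,s^{2+d/2},\tag{5.4}$$

where $e$ and $s$ are small in terms of $\theta$, and $s\ge r_n^2$. There is then a level $t'\in[p-s,p-s/2]$ at which $C=\hat C_{t'}$ satisfies $D_{t'}(C)\le2es^{1+d/2}$. By (5.3), $C\subset2s^{1/2}B$, and $f\le t'+3\theta s$ off $C$.

For $t>t'$, replace $\hat C_t$ by $K_t\cap C$, or by the empty set if $|K_t\cap C|<\varepsilon_n$. The new family is admissible. The quantity $D_t(K_t\cap C)$ is at most $D_{t'}(C)$, and vanishes for $t>t'+3\theta s$. Emptying a set adds at most $\varepsilon_ns$ to it.

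Compare the two families by (2.3) and (2.4), using Lemma 3.1 for $t\le p+s$ and (3.1) for $t>p+s$. This gives

$$F_n(s/2)\le A\Bigl[\theta e\,s^{2+d/2}+\varepsilon_ns^2+n^{-1}\bigl(s(ns^{d/2})^\alpha+s^{1-k/2}+\log^4n\bigr)\Bigr].$$

After division by $s^{2+d/2}$, the last four terms are bounded by constants times $r_n^2/s$ raised to the powers

$$\frac d2,\qquad\frac{2d+1}{d+1},\qquad\frac{2d+1}2,\qquad 2+\frac d2,$$

respectively. For the last term we use $nr_n^{d+4}=n^{(d-3)/(2d+1)}$. Hence

$$F_n(s/2)\le A_1(\theta e+r_n^2/s)(s/2)^{2+d/2},$$

where $A_1\ge1$ does not depend on $\theta$, $e$, $s$ or $n$.

Apply this with $\theta=1/(2A_1)$. Then (5.4) passes from $s$ to $s/2$ as long as $s\ge2A_1r_n^2/e$. By (b), it holds at any fixed small $s$ once $n$ is large. Since $F_n$ is increasing and $e$ is arbitrarily small, we conclude that for every $e>0$ there is $T$ such that (5.4) holds throughout $Tr_n^2\le s\le1/T$ for large $n$.

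Now return to the given $\theta$, take $e$ small enough and put $s=\sigma r_n^2$. Each of the intervals $[(1-\theta/3)s,s]$ and $[s,(1+\theta/3)s]$ contains a point $s'$ at which $\hat C_{p-s'}$ satisfies (5.3), with $s'$ and $\theta/3$ in place of $s$ and $\theta$. The lemma follows because the level sets are nested. ∎

The second lemma lets us deform a nearly spherical set into a ball at a cost proportional to its own deficiency. Put

$$\Phi(C)=\int_{C\triangle B}\bigl||y|^2-1\bigr|\,dy,\qquad\Theta(C)=\Omega(B)-\Omega(C)+d\alpha(|C|-|B|).$$

By (3.2) and the concavity of $v^\alpha$, we have $\Theta\ge0$. When $\tau=\varphi(\rho)$, homogeneity gives

$$J_\tau(\rho B)-J_\tau(\rho C)=\rho^{d+2}\Phi(C)+\gamma\rho^{d\alpha}\Theta(C).\tag{5.5}$$

Recall that the gauge of a body $C$ with $0$ in its interior is $g(x)=\inf\{r>0:x\in rC\}$.

LEMMA 5.2. *There are $\theta_0>0$ and $A$, depending only on $d$, with the following property. Suppose that the gauge of $C$ satisfies $|g-1|\le\theta_0$ on the unit sphere $S$. For $0\le z\le1$, let $C^z$ have gauge $(1-z)g(x)+z|x|$. Then $\Omega(C^z)$ is continuous in $z$, and*

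$$\Phi(C^z)\le\Phi(C),\qquad\Theta(C^z)\le A\bigl(\Theta(C)+\Phi(C)\bigr).$$

PROOF. The first inequality holds because $C^z\triangle B\subset C\triangle B$. Put $u=g-1$ on $S$. Polar coordinates give $\int_Su^2\le A\Phi(C)$.

For almost every $x\in S$, let $W(x)\ge0$ be the $k$th root of the determinant of $g''(x)$ on $x^\perp$. At the boundary point $x/g(x)$, the curvature is $W^k(g/|\nabla g|)^{d+1}$. The area element there is $g^{-d}|\nabla g|$ times that of $S$. Hence

$$\Omega(C)=\int_SW^\alpha g^{-k},\qquad\Theta(C)=\int_Sj(W,g),$$

where $j(W,g)=1-W^\alpha g^{-k}+\alpha(g^{-d}-1)$.

We have $kW\le\operatorname{tr}g''$, and the distributional Laplacian of $g$ has nonnegative singular part. The average of $g$ over rotations is a multiple of $|x|$, whose Laplacian is $k/|x|$. Therefore

$$\int_SW\le k^{-1}\int_S\operatorname{tr}g''\le\int_Sg.\tag{5.6}$$

The continuity of $\Omega(C^z)$ follows by dominated convergence.

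Let $\omega(W)=1+\alpha(W-1)-W^\alpha$. This function is convex and nonnegative, it vanishes at $1$, and $|W-1|\le A(\omega^{1/2}+\omega)$. Since $k-d\alpha=\alpha$, expansion in $u$ gives

$$j(W,g)=\alpha(g-W)+\omega(W)+O\bigl(u^2+|u||W-1|+|u|\,\omega(W)\bigr).$$

So for small $\theta_0$ and all $W\ge0$,

$$|j(W,g)-\alpha(g-W)-\omega(W)|\le\tfrac12\omega(W)+Au^2.\tag{5.7}$$

By Minkowski's determinant inequality, the function $W$ belonging to $C^z$ is at least $\bar W=(1-z)W+z$. Also $j$ decreases in its first argument, and $\omega(\bar W)\le\omega(W)$. Using (5.7) twice, together with (5.6), we obtain

$$\Theta(C^z)\le\alpha(1-z)\int_S(g-W)+\frac32\int_S\omega(W)+A\int_Su^2\le3\Theta(C)+A\int_Su^2.\qquad∎$$

PROOF OF THEOREM 5.1. By Lemma 5.1, the sets $C_{n,\tau}$ are eventually bounded for each $\tau$. Apply Helly's selection theorem to their support functions, which are monotone in $\tau$, in a countable dense set of directions. Any subsequence then has a further one along which $C_{n,\tau}\to C_\tau$ for every $\tau$. Each $C_\tau$ is empty or has volume at least $\varepsilon$. Hence

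$$\Delta(\tau)=J_\tau(B_\tau)-J_\tau(C_\tau)\ge0.$$

We shall show that $\Delta=0$ almost everywhere.

Fix $0<\theta\le\min(\theta_0,1/2)$. Let $\sigma$ be large and define $\rho_1$ by $\varphi(\rho_1)=-\sigma$, so that $\rho_1\sim\sigma^{1/2}$. By Lemma 5.1, the gauge $1+u$ of $C=C_{-\sigma}/\rho_1$ satisfies $|u|\le\theta/3$ on $S$. For $0\le z\le1$ put

$$\rho=(1-\theta z)\rho_1,\qquad L_{\varphi(\rho)}=\rho\,C^z,$$

and let $L_\tau=B_\tau$ at all higher levels. This family starts from $L_{-\sigma}=C_{-\sigma}$ and joins the optimal balls at $z=1$. On $S$, the gauge of $\rho C^z$ is

$$\frac{1+(1-z)u}{(1-\theta z)\rho_1}.$$

It increases strictly with $z$, so the sets are strictly nested during the transition. We claim that

$$\int_{-\sigma}^\infty\Delta(\tau)\,d\tau\le\int_{-\sigma}^\infty\bigl[J_\tau(B_\tau)-J_\tau(L_\tau)\bigr]\,d\tau.\tag{5.8}$$

To prove this, approximate $\int_{-\sigma}^\infty J_\tau(L_\tau)\,d\tau$ by the corresponding integral for a family which takes finitely many values and is empty for large $\tau$. This is possible by the continuity in Lemma 5.2. Enlarging the smallest balls slightly if $\varepsilon>0$, we may arrange that each nonempty value has volume greater than $\varepsilon$, contains $0$ in its interior, and lies in the interiors of $C_{-\sigma}$ and of the preceding value.

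Replace each value by the sequence supplied by (c). For large $n$, the resulting sets are an admissible substitute for $C_{n,\tau}$, $\tau>-\sigma$. So they do no better in (2.4).

Multiply this comparison by $pr_n^{-d-4}$ and use (5.2). The weight $p/(p+r_n^2\tau)$ tends to one on bounded intervals. By (3.1), the levels $\tau>T$ of the estimate contribute at most $AT^{1-k/2}+o(1)$. On $[-\sigma,T]$ the integrands are bounded above, by (a). Thus (c) and Fatou's lemma give

$$\int_{-\sigma}^\infty J_\tau(L_\tau)\,d\tau\le\int_{-\sigma}^TJ_\tau(C_\tau)\,d\tau+AT^{1-k/2}.$$

Letting $T\to\infty$ proves (5.8).

The integrand on the right of (5.8) vanishes outside the transition, which is an interval of length at most $A\theta\sigma$. Within it, (5.5) and Lemma 5.2 bound the integrand by

$$\rho_1^{d+2}\Phi(C)+A\gamma\rho_1^{d\alpha}\bigl(\Theta(C)+\Phi(C)\bigr)\le A\,\Delta(-\sigma).$$

Therefore $N(\sigma)=\int_{-\sigma}^\infty\Delta$ satisfies

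$$N(\sigma)\le A_2\,\theta\sigma\,\Delta(-\sigma)\tag{5.9}$$

for all large $\sigma$, with $A_2$ independent of $\theta$.

By (5.5), $\Delta(-\sigma)\le A\sigma^{1+d/2}$, so (5.9) gives $N(\sigma)\le A\sigma^{2+d/2}$. On the other hand, $N$ is locally absolutely continuous with $N'(\sigma)=\Delta(-\sigma)$. So (5.9) says that $\sigma^{-1/(A_2\theta)}N(\sigma)$ is nondecreasing for large $\sigma$. Choose $\theta$ so that $1/(A_2\theta)>2+d/2$. This nonnegative nondecreasing function then tends to zero, and hence $N\equiv0$.

Thus $C_\tau=B_\tau$ for almost every $\tau$. Let $y_n\to y$ with $V(y)\ne\varepsilon$, and take two such levels with $\tau<\varphi_\varepsilon(y)<\tau'$. Then $y$ is interior to $B_\tau$ and outside $B_{\tau'}$. So $y_n\in C_{n,\tau}\setminus C_{n,\tau'}$ for large $n$, which proves the uniform convergence.

Finally, the rescaled modal set is nonempty and lies in every nonempty $C_{n,\tau}$. Any limit of it is therefore a nonempty convex subset of $[V\le\varepsilon]$ of volume at least $\varepsilon$, and so equals $[V\le\varepsilon]$. The limits do not depend on the subsequences chosen, and the theorem follows. ∎

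COROLLARY 5.1. *Let $d\ge4$ and assume (2.1) and (5.1). There is $b>0$, depending only on $f$, such that for every choice of $\varepsilon_n>0$, even one depending on the sample,*

$$\Pr\Bigl[\sup_x|\hat f_n(x)-f(x)|\ge b\,n^{-2/(2d+1)}\Bigr]\to1.$$

*The same is true of $f_n^*$.*

PROOF. Truncate $\varepsilon_n$ to $[n^{-2},a_n]$, and fix a subsequence and a sample point at which (a)–(c) hold for the truncated choice. After passing to a further subsequence, the original $\varepsilon_n$ falls under one of three cases.

Suppose that $\varepsilon_n<n^{-2}$. The modal set has a convex subset of volume $\varepsilon_n$ containing an observation, and containing $M$ if this is required. This subset has $\Lambda_t>0$ for $t<n$, so optimality forces $\max\hat f_n\ge n$.

Suppose that $\varepsilon_n/r_n^d\to\infty$. For each $T$, the modal set eventually contains a point $x$ with $f(x)<p-Tr_n^2$. Since $\hat f_n(x)\ge\hat f_n(M)$, the error at $x$ or at $M$ is at least $Tr_n^2/2$.

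Otherwise $\varepsilon_n\ge n^{-2}$ and $\varepsilon_n/r_n^d\to\varepsilon<\infty$, so the preceding proof applies. The limiting error $\varphi_\varepsilon+Q$ is unbounded if $\varepsilon=0$. If $\varepsilon>0$, its supremum over $[V<\varepsilon]$ is

$$\beta p^\alpha\varepsilon^{-2/(d+1)}+\frac2{d+2}\max_{[V\le\varepsilon]}Q.$$

This is bounded away from zero as $\varepsilon$ varies. Take $b$ to be half its infimum. ∎

For comparison, if $f$ has bounded second derivatives, a kernel estimate has uniform error $O_P((\log n/n)^{2/(d+4)})$ (see [4]). This is of smaller order than $n^{-2/(2d+1)}$ precisely when $d\ge4$.

We close with what has not been proved. The constant $c_d$ is defined by a limit, and we have not evaluated it. The arguments use $d\ge4$ throughout and say nothing about $d=2$ or $3$. At a fixed distance from the mode, Theorem 4.1 gives the error only after integration over level sets, and the pointwise limit there is not determined here.
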